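# Exact Recovery by Deflation with Best Rank-1 Approximations Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflation algorithm DCPD of da Silva, Comon and de Almeida fits $R$ rank-1 terms to a tensor by updating one term at a time. Their analysis assumes best rank-1 approximations and gives a geometric rate under a condition on the whole trajectory. We show that, with best rank-1 approximations and exact arithmetic, this result cannot be made effective. There are a fixed three-way format and a fixed $R$ for which no algorithm decides, given a rational tensor of rank at most $R$, whether the DCPD residual tends to zero. When it does tend to zero, no computable function of the input bounds the number of sweeps needed to reach a fixed accuracy. The proof constructs nongeneric tensors on which each sweep executes one instruction of a counter machine, however ties are broken.

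## I. Introduction

A matrix of rank $R$ is decomposed by subtracting a best rank-1 approximation $R$ times. The same procedure works for orthogonally decomposable tensors [4], but in general a subtraction may increase the rank [3]. The tensors for which it succeeds, or whose terms can be removed in any order, satisfy strong orthogonality conditions [5], [6].

The deflation-based canonical polyadic decomposition (DCPD) algorithm [1], [2] therefore revisits its $R$ terms cyclically. For best rank-1 approximations, [1, Section V] shows that the residual norm never increases, and gives a cone criterion for exact recovery. If every sweep contains a step at which the residual makes an angle at most $\beta<\pi/2$ with the term being updated, then each sweep contracts the residual by $\sin\beta$. This criterion involves infinitely many iterates. One would like a test on the input instead, or at least a computable rate valid whenever recovery occurs. We prove that neither exists.

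Known negative results do not exclude these improvements. Tensor rank and best rank-1 approximation are NP-hard [7], but both are computable over $\mathbb R$ by quantifier elimination. The bad local minima constructed in [8] concern the objective rather than the trajectory of DCPD. Outside tensor decomposition, Powell [9] showed that exact coordinate minimization can cycle. Boche, Pohl and Poor [10] showed that block Gauss–Seidel methods need not converge effectively on specially constructed computable objectives. Online gradient descent can encode polynomial-space computations [11]. In our setting the objective, the initialization and the format are all fixed, and only the tensor entries vary.

The argument has three parts. First, we build a nearly orthogonal tensor in which several terms of equal norm compete for one place in the decomposition. Small errors in the other terms select the winner, and the winner multiplies these errors by prescribed factors. Second, we tune the factors to simulate a counter machine. Third, we add blocks that free enough places for an exact decomposition precisely when the machine halts. The result (Theorem V.3) is a sequence of rational tensors
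$$\mathcal T_n=\mathcal T_*+\nu^n\mathcal T'+\nu^{2n}\mathcal T'',\qquad \operatorname{rank}\mathcal T_n\le R,$$
which DCPD with best rank-1 approximations decomposes if and only if the machine halts on input $n$.

Reduction from counter machines [12] is a standard method for dynamical systems [13]. Our selection rule was suggested by the Waterfall Model [14], which repeatedly picks an extremal register and adds a fixed vector. We also use orthogonality in two modes as in [5], [6], and the observation in [6] that a finite deflation can depend on the order of its terms.

Sections II and III fix notation and describe the algorithm and the machines. Section IV collects results on rank-1 approximation. Section V contains the construction and the main theorem. The Appendix shows that the parameters can be chosen rational.

## II. Notation

Tensors are real, three-way and written in calligraphic letters. We use the Euclidean inner product and its norm $\|\cdot\|$. The spectral norm of a tensor is the norm of a best rank-1 approximation.

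Let $\mathcal A=\lambda\,a\otimes b\otimes c$, with $\lambda>0$ and unit factors. The tangent space $\mathrm{Tan}(\mathcal A)$ to the rank-1 tensors consists of
$$\xi=\alpha\otimes b\otimes c+a\otimes\beta\otimes c+a\otimes b\otimes\gamma,\qquad \beta\perp b,\quad\gamma\perp c.$$
Its orthogonal projector is $\Pi_{\mathcal A}$. Rank-1 tensors near $\mathcal A$ are written uniquely as
$$(\lambda a+\alpha)\otimes(b+\beta/\lambda)\otimes(c+\gamma/\lambda)=\mathcal A+\xi+O(\|\xi\|^2).\tag{1}$$
We call $\xi=(\alpha,\beta,\gamma)$ the *displacement*.

The *overlap* of two rank-1 tensors in a mode is the inner product of their unit factors in that mode. Expanding inner products gives two facts.

- If $\mathcal A$ and $\mathcal A'$ have zero overlap in two modes, then $\mathcal A'\perp\mathrm{Tan}(\mathcal A)$.
- If all three overlaps are at most $\rho$ in modulus, then
$$\|\Pi_{\mathcal A}\xi'\|\le3\rho\|\xi'\|\qquad\text{for }\xi'\in\mathrm{Tan}(\mathcal A').\tag{2}$$

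The symbol $\oplus$ denotes a sum of blocks occupying mutually orthogonal subspaces in every mode.

## III. Description of the Algorithm and of Counter Machines

### A. Deflation-based CP decomposition

DCPD has $R$ *slots*, initialized to $\mathcal X[r,0]=0$. In sweep $l\ge1$, for $r=1,\dots,R$, it sets $\mathcal X[r,l]$ to a best rank-1 approximation of
$$\mathcal T-\sum_{s<r}\mathcal X[s,l]-\sum_{s>r}\mathcal X[s,l-1].$$
The residual after the sweep is $\mathcal E[R,l]=\mathcal T-\sum_r\mathcal X[r,l]$. This is the algorithm analyzed in [1, Section V]. A *run* is any sequence obtained in this way, with arbitrary choices among best approximations.

### B. Counter machines

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. Its final state has no outgoing transition. Every other state has one of the following:

- a single outgoing transition, which increments a counter or does nothing;
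- two outgoing transitions attached to one counter, namely a *zero* transition, legal when the counter is $0$, and a *decrement*, legal otherwise.

On input $n$, the first counter starts at $n$ and the others at $0$. Let $L(n)\le\infty$ be the number of transitions executed. Every recursively enumerable subset of $\mathbb N$ equals $\{n:L(n)<\infty\}$ for some such machine [12].

By inserting idle states, we always assume the following normal form. There are $J\ge3$ transitions, and none goes from a state to itself. The initial state is not final. The final state has a single incoming transition, called *halt*. The target of each zero transition is called *marked*. It has no other incoming transition and exactly one outgoing transition.

We introduce $K$ *registers*, indexed by $k$: one per state, one per counter, and an *alarm*. The alarm has index $0$ and the first counter has index $1$. A configuration defines integers $e_k$, and a transition $j$ defines integers $u_{jk}$.

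| Register | $e_k$ | Nonzero values of $u_{jk}$ |
|---|---|---|
| state | $2$ if current, $-2$ otherwise; add $1$ if marked | $-2$ if source of $j$, $+2$ if target |
| counter | $-4$ times its value | $-2$ if incremented, $+2$ if decremented |
| alarm | $5$ in the final state, $-7$ otherwise | $6$ if $j$ is halt |

Executing $j$ changes $e_k$ to $e_k+2u_{jk}$. We always have $e_k+u_{jk}\le11$. Put
$$g_j=\max_{k\ne0}\,(e_k+u_{jk}).$$

**Lemma III.1.** *In a nonfinal configuration, the legal transition $j^*$ satisfies $0\le g_{j^*}<g_j$ for all $j\ne j^*$, and $e_0+u_{j0}\le-1$ for all $j$. In a final configuration, $g_j\le4$ and $e_0+u_{j0}\ge5$ for all $j$.*

*Proof.* If $j$ does not leave the current state, that state's register gives $g_j\ge2$.

Suppose that $j$ leaves the current state. Its source and target each contribute $1$ if marked and $0$ otherwise. Other states contribute at most $-1$. Counters contribute at most $0$, except that decrementing an empty counter contributes $2$. Thus a single outgoing transition has $g_j\in\{0,1\}$. At a test, the zero transition has $g_j=1$, while the decrement has $g_j=0$ if legal and $g_j=2$ otherwise. The remaining claims follow from the table. ∎

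## IV. Rank-1 Approximation

### A. Two exact cases

**Lemma IV.1.** *The best rank-1 approximations of a nonzero tensor $\bigoplus_s\mathcal Y_s$ are those of its blocks of largest spectral norm.*

*Proof.* Let $\sigma$ be that norm. For unit vectors $u,v,w$, the inner product with $u\otimes v\otimes w$ has modulus at most
$$\sigma\sum_s\|u_s\|\|v_s\|\|w_s\|\le\sigma\max_s\|u_s\|\le\sigma.$$
Equality forces $u$, and then $v$ and $w$, to lie in one block. ∎

**Lemma IV.2.** *If $\mathcal A$ has rank 1, $\mathcal B\perp\mathrm{Tan}(\mathcal A)$ and $\|\mathcal B\|\le\|\mathcal A\|/4$, then $\mathcal A$ is the unique best rank-1 approximation of $\mathcal A+\mathcal B$.*

*Proof.* Let $\mathcal U$ be a unit rank-1 tensor. Let $s$ be the largest sine of the angles between corresponding factors of $\mathcal U$ and $\mathcal A$. The component of $\mathcal U$ orthogonal to $\mathrm{Tan}(\mathcal A)$ has norm at most $\sqrt3s^2$. Hence
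$$|\langle\mathcal A+\mathcal B,\mathcal U\rangle|\le\|\mathcal A\|\left(1-s^2/2+\sqrt3s^2/4\right),$$
which is less than $\|\mathcal A\|$ unless $s=0$. ∎

### B. Nearly orthogonal sums

The next lemma is a standard perturbation argument.

**Lemma IV.3.** *Let $\mathcal A_1^\circ,\dots,\mathcal A_s^\circ$ be rank-1 tensors whose pairwise overlaps are all zero. Let $\mathcal Y=\sum_i\mathcal A_i+\mathcal D$, where each $\mathcal A_i$ has rank 1 and is sufficiently close to $\mathcal A_i^\circ$, and $\mathcal D$ is sufficiently small.*

*(a) The squared distance from $\mathcal Y$ has a unique rank-1 critical point $\Phi_i$ near $\mathcal A_i^\circ$, called a candidate. It depends smoothly on $\mathcal Y$. The best rank-1 approximations of $\mathcal Y$ are the candidates of largest norm.*

*(b) Write $\mathcal A=\mathcal A_i=\lambda a\otimes b\otimes c$, and suppose that $\mathcal B=\sum_{j\ne i}\mathcal A_j$ is orthogonal to $\mathrm{Tan}(\mathcal A)$. Define a symmetric operator $H$ on this space by*
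$$\langle\xi,H\xi\rangle=\frac2\lambda\langle\mathcal B,\ \alpha\otimes\beta\otimes c+\alpha\otimes b\otimes\gamma+a\otimes\beta\otimes\gamma\rangle.$$
*Then $\|H\|\le1/2$, and the displacement $\xi$ of $\Phi_i$ from $\mathcal A$ satisfies*
$$\xi=\Pi_{\mathcal A}\mathcal D+H\xi+O(\|\mathcal D\|^2),\tag{3}$$
$$\|\Phi_i\|^2=\lambda^2+2\langle\mathcal A,\mathcal D\rangle+\langle\xi,\mathcal D\rangle+O(\|\mathcal D\|^3).\tag{4}$$
*The neighborhood sizes and constants depend only on the format and the norms $\|\mathcal A_i^\circ\|$.*

*Proof.* Under the hypothesis of (b), the squared distance in the chart (1) is
$$\|\mathcal B+\mathcal D\|^2-2\langle\mathcal D,\xi\rangle+\langle\xi,(I-H)\xi\rangle+O(\|\xi\|^3+\|\mathcal D\|\|\xi\|^2),$$
where the remainder is a polynomial. At $\mathcal Y^\circ=\sum_i\mathcal A_i^\circ$ we have $H=0$. The implicit function theorem therefore gives the candidates, and continuity gives $\|H\|\le1/2$.

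By Lemma IV.1, the best approximations of $\mathcal Y^\circ$ are among the $\mathcal A_i^\circ$. By compactness, those of a nearby $\mathcal Y$ are candidates. Every critical point satisfies $\|\mathcal Y-\Phi_i\|^2=\|\mathcal Y\|^2-\|\Phi_i\|^2$. This proves (a).

In (b), $\Phi_i=\mathcal A$ when $\mathcal D=0$, so $\xi=O(\|\mathcal D\|)$. Differentiating the expansion gives (3). Substituting (3) into the expansion and using the identity above gives (4). ∎

### C. A deflation with one redundant term

**Proposition IV.4.** *There are rational rank-1 tensors $\mathcal G_1,\dots,\mathcal G_9$ of format $4\times5\times5$ such that:*

1. *$\mathcal G_s$ is the unique best rank-1 approximation of $\mathcal G_s+\dots+\mathcal G_9$ for every $s$;*
2. *$\|\mathcal G_s\|\ge10$ for $s\le8$, and $\|\mathcal G_9\|=1$;*
3. *$\mathcal G_1+\mathcal G_9$ has rank 1.*

*Proof.* Let $f_0,f_1,\dots$ be the coordinate vectors. On the first three coordinates, put $D_1=\operatorname{diag}(1,10,10^2)$ and $D_2=\operatorname{diag}(1,10^3,10^6)$. Summing over permutations of $\{0,1,2\}$, define
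$$\mathcal L=\frac1{10}\sum_\pi\operatorname{sgn}(\pi)\,f_{\pi(0)}\otimes D_1f_{\pi(1)}\otimes D_2f_{\pi(2)}.$$
The summands have norms $10^6,10^5,10^4,10^2,10,1$. Call them $\mathcal G_4,\dots,\mathcal G_9$ in that order. Any two have zero overlap in at least two modes, and $\mathcal G_9=-f_2\otimes f_1\otimes f_0$.

Put $x_\pm=f_2\pm(f_0+f_1)$. For positive integers $m_1,m_2,m_3$, let
$$\begin{aligned}
v_+&=D_1^{-1}x_++m_1f_3,& v_-&=D_1^{-1}x_-+rf_3+m_2f_4,\\
w_+&=D_2^{-1}x_++m_1f_3,& w_-&=D_2^{-1}x_-+r'f_3+m_2f_4,
\end{aligned}$$
where the rationals $r,r'$ make $v_+\perp v_-$ and $w_+\perp w_-$. Set
$$\mathcal G_3=5x_+\otimes v_+\otimes w_+,\qquad\mathcal G_2=5x_-\otimes v_-\otimes w_-,\qquad\mathcal G_1=m_3f_3\otimes f_1\otimes f_0.$$

We have $\langle\mathcal L,u\otimes v\otimes w\rangle=\det(u,D_1v,D_2w)/10$, computed on the first three coordinates. A determinant with two equal columns vanishes, so $\mathcal L$ is orthogonal to $\mathrm{Tan}(\mathcal G_3)$ and $\mathrm{Tan}(\mathcal G_2)$. The choice of $r,r'$ gives $\mathcal G_3\perp\mathrm{Tan}(\mathcal G_2)$.

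All first factors in $\mathcal G_2+\mathcal G_3+\mathcal L$ are orthogonal to $f_3$. Contracting this sum with $f_1\otimes f_0$ in the last two modes gives $x_-/2+x_+/2-f_2=0$. The sum is therefore orthogonal to $\mathrm{Tan}(\mathcal G_1)$.

Thus $\sum_{s'>s}\mathcal G_{s'}\perp\mathrm{Tan}(\mathcal G_s)$ for all $s$. Choose $m_1$, then $m_2$, then $m_3$ large enough for Lemma IV.2 to apply. This gives 1 and 2. Finally, $\mathcal G_1+\mathcal G_9=(m_3f_3-f_2)\otimes f_1\otimes f_0$. ∎

We write $\mathcal G=\sum_s\mathcal G_s$. Deflation spends nine slots on $\mathcal G$, although eight suffice.

## V. Deflation

### A. The input tensors

Fix a counter machine in normal form and put $\Lambda=16K$. The following lemma is proved in the Appendix.

**Lemma V.1.** *For every sufficiently small rational $\varepsilon>0$ there are positive numbers $M_k,\tau_k,\Lambda_k,\kappa_{jk}$ such that, with*
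$$d_{jk}=\frac1{1-(1-\varepsilon^2)\kappa_{jk}^2},\qquad x_{jk}=\varepsilon^2\kappa_{jk}^2d_{jk},\qquad h_{jk}=M_k\kappa_{jk},$$
*we have*
$$\mu_{jk}:=\frac{\tau_k+M_k^2x_{jk}}{1-\sum_{j'\ne j}x_{j'k}}=\varepsilon^4\Lambda_k^{u_{jk}}.\tag{5}$$
*The numbers $M_k^2,\tau_k,\kappa_{jk}$ and $\Lambda_1^2$ are rational. As $\varepsilon\to0$,*
$$M_0\to2,\quad M_k\to\tfrac54\ (k\ne0),\quad\Lambda_k\to\Lambda,\quad\tau_k\sim\varepsilon^{10},\quad\mu_{jk}\sim\varepsilon^2h_{jk}^2.$$

In particular, $h_{jk}=O(\varepsilon)$. Choose $N_k\in[4,4+\varepsilon]$ with $N_kM_k\sqrt{\tau_k}$ rational.

For each transition $j$, take a rank-1 tensor $\mathcal U_j=a_j\otimes b_j\otimes c_j$ with unit factors. For each register $k$, take rank-1 tensors $\mathcal P_k,\mathcal Q_k,\mathcal S_k^\circ$ of norms $M_k,N_k,3$. We prescribe the following overlaps and set all others to zero.

| Pair | Mode | Overlap |
|---|---|---|
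| $\mathcal U_j,\ \mathcal P_k$ | 1 | $h_{jk}$ |
| $\mathcal P_k,\ \mathcal Q_k$ | 1 | $\sqrt{\tau_k}$ |
| $\mathcal Q_k,\ \mathcal S_k^\circ$ | 1 | $\varepsilon^5/N_k$ |
| $\mathcal U_j,\ \mathcal U_{j'}$, $j\ne j'$ | 2 | $\varepsilon^2$ |
| $\mathcal U_j,\ \mathcal Q_k$ | 2 | $\varepsilon$ |
| $\mathcal P_k,\ \mathcal S_k^\circ$ | 2 | $\varepsilon^5$ |

The three Gram matrices are $I+O(\varepsilon)$, hence positive definite. They become rational when each norm is absorbed into the first factor. A positive definite rational $s\times s$ matrix is the Gram matrix of vectors in $\mathbb Q^{4s}$: use its $LDL^{\mathsf T}$ factorization and write each pivot as a sum of four rational squares. We can therefore choose all these tensors with rational factors, in dimension $4(J+3K)$ in each mode. Their unit factors are within $O(\varepsilon)$ of orthonormal families, so Lemma IV.3 applies to every subfamily when $\varepsilon$ is small.

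When $k$ is understood, we denote the unit factors by $a_P,b_P,c_P$, and likewise for $Q$ and $S$. For small rationals $\delta_k$ with $|\delta_k|\le\varepsilon^5$, put
$$\mathcal S_k=3\,a_S\otimes b_S\otimes(c_S+\delta_kc_Q).$$
The $\mathcal U_j,\mathcal P_k,\mathcal Q_k,\mathcal S_k$ are the *core terms*. Define
$$\mathcal T(\delta)=\Big(\sum_j\mathcal U_j+\sum_k(\mathcal P_k+\mathcal Q_k+\mathcal S_k)\Big)\oplus\underbrace{\mathcal G\oplus\dots\oplus\mathcal G}_{J-1\text{ copies}},\qquad R=3K+9J-8.\tag{6}$$
This tensor is rational and affine in $\delta$. By Proposition IV.4, its rank is at most $J+3K+8(J-1)=R$.

### B. Analysis of one sweep

A slot *holds* a core term if its content is a small displacement of that term. We call sweep $l$ *regular* if, at its end, the slots contain the following, in this order:

1. the terms $\mathcal G_1,\dots,\mathcal G_8$ of every copy of $\mathcal G$, exactly, and in increasing order of index within each copy;
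2. displacements of all the $\mathcal Q_k$, then all the $\mathcal S_k$, then all the $\mathcal P_k$;
3. the $J-1$ copies of $\mathcal G_9$, exactly;
4. a displacement of one term $\mathcal U_{j_l}$, with $j_l\ne j_{l-1}$ if $l\ge2$.

Let $\zeta_l$ be the largest norm of a displacement at the end of sweep $l$, and set $\zeta_0=\zeta_{-1}=\max_k|\delta_k|$. Register $k$ is represented by the number
$$z_k(l)=\langle\beta_P,b_Q\rangle,$$
where $(\alpha_P,\beta_P,\gamma_P)$ is the displacement of $\mathcal P_k$ computed in sweep $l$.

In the next proposition, $O$-constants may depend on the machine and on $\varepsilon$, but not on $\delta$ or $l$.

**Proposition V.2.** *Suppose that sweeps $1,\dots,l-1$ are regular and that $\eta=\max(\zeta_{l-1},\zeta_{l-2})$ is sufficiently small. Write $i=j_{l-1}$ when $l\ge2$.*

*(a) Sweep $l$ fills all but the last $J$ slots as in a regular sweep. There are constants $\chi_k\ne0$, independent of $\delta$, such that*
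$$z_k(l)=\begin{cases}\chi_k\delta_k+O(\eta^2),&l=1,\\ \mu_{ik}z_k(l-1)+O(\eta^2),&l\ge2.\end{cases}$$

*(b) At each of the last $J$ slots, the core block has one candidate $\Phi_j=\mathcal U_j+O(\eta)$ for each $\mathcal U_j$ not held in another slot, and*
$$\|\Phi_j\|^2=1+\pi_j\sum_k\omega_{jk}\Big(1-\frac2{M_k^2}\Big)\mu_{jk}z_k(l)^2+O(\eta^3).\tag{7}$$
*Here $\pi_j=\varepsilon^{-4}$ if $j=i$, and $\pi_j=1$ otherwise. The factor $\omega_{jk}$ depends only on $\varepsilon,j,k$ and on whether $j=i$. It tends to $1$ as $\varepsilon\to0$.*

*(c) If $l\ge2$ and sweep $l$ is regular, then*
$$\zeta_l\le C_0\varepsilon^5\zeta_{l-1}+O\big(\max_k|z_k(l-1)|+\eta^2\big),$$
*where $C_0$ depends only on the machine.*

*Proof.* We write $\approx$ for equality up to $O(\eta^2)$. When $l=1$, terms involving $i$ are omitted.

*Step 1: the update equations.* The core block being approximated has spectral norm below $5$. The norms of $\mathcal Q_k,\mathcal S_k,\mathcal P_k$ are close to $4$, $3$, and $2$ or $5/4$, while $\mathcal U_j$ and $\mathcal G_9$ have norm $1$. Lemmas IV.1 and IV.3 and Proposition IV.4 therefore give, slot by slot, the arrangement claimed in (a).

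When a core term $\mathcal A$ is updated, apply Lemma IV.3 with $\mathcal B$ the sum of the other core terms that are not held. Then $-\mathcal D$ is the sum of the errors in the other slots holding core terms. Every pair of core terms overlaps in at most one mode, except $\mathcal Q_k,\mathcal S_k$. Hence $\mathcal B\perp\mathrm{Tan}(\mathcal A)$, except possibly when $\mathcal Q_k$ is extracted in sweep 1. In that case we put $\mathcal S_k^\circ$ in $\mathcal B$ and add $\mathcal S_k-\mathcal S_k^\circ$ to $\mathcal D$. By (3), all displacements occurring in sweeps $l-1$ and $l$ are $O(\eta)$.

Suppose that $\mathcal A'=\lambda'a'\otimes b'\otimes c'$ overlaps $\mathcal A$ only in mode 1, with overlap $h$. Its contribution to the right side of (3) has zero $\alpha$-component, and its $(\beta,\gamma)$-components are
$$\begin{cases}
-h\,\big(\langle\gamma',c\rangle b',\ \langle\beta',b\rangle c'\big)&\text{if it is held, with displacement }(\alpha',\beta',\gamma'),\\[2pt]
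(h\lambda'/\lambda)\big(\langle\gamma,c'\rangle b',\ \langle\beta,b'\rangle c'\big)&\text{if it is not held.}
\end{cases}\tag{8}$$
The same rule holds with the modes permuted. Terms with no overlap contribute nothing. Since $b_S\perp b_Q$, the exceptional term $\mathcal S_k$ contributes only a multiple of $a_S$ to $\alpha_Q$ and a multiple of $c_S$ to $\gamma_Q$.

Fix a register and drop its index. Let $(\alpha_i,\beta_i,\gamma_i)$ be the displacement of $\mathcal U_i$ from sweep $l-1$, and let $*$ denote coefficients that will not matter. The update of $\mathcal Q$ gives
$$\begin{aligned}
\alpha_Q&\approx-\varepsilon\langle\gamma_i,c_Q\rangle a_i+\frac\varepsilon N\sum_{j\ne i}\langle\gamma_Q,c_j\rangle a_j+*\,a_S,\\
\gamma_Q&\approx-\varepsilon\langle\alpha_i,a_Q\rangle c_i+\frac\varepsilon N\sum_{j\ne i}\langle\alpha_Q,a_j\rangle c_j+y\,c_P+*\,c_S,
\end{aligned}\tag{9}$$
where $y=\langle\gamma_Q,c_P\rangle$. For $l\ge2$, rule (8) gives $y\approx-\sqrt\tau\,z(l-1)$.

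Put $p_j=\langle\beta_P,b_j\rangle$ and $q_j=\langle\gamma_P,c_j\rangle$. The update of $\mathcal P$ gives
$$\begin{aligned}
\beta_P&\approx-h_i\langle\gamma_i,c_P\rangle b_i-\sqrt\tau\,y\,b_Q+\sum_{j\ne i}\kappa_jq_jb_j,\\
\gamma_P&\approx-h_i\langle\beta_i,b_P\rangle c_i+\sum_{j\ne i}\kappa_jp_jc_j+*\,c_Q+*\,c_S.
\end{aligned}\tag{10}$$

Let $j\ne i$. Pair the two lines of (9) with $a_j$ and $c_j$. Since $\varepsilon/N<1$, we obtain
$$\langle\alpha_Q,a_j\rangle\approx0,\qquad\langle\gamma_Q,c_j\rangle\approx0.\tag{11}$$
The vector $b_j-\varepsilon b_Q$ is orthogonal to $b_Q$ and to every $b_{j'}$ with $j'\ne j$. Its inner product with $b_j$ is $1-\varepsilon^2$. Pairing (10) with this vector and with $c_j$ gives $p_j-\varepsilon z(l)\approx(1-\varepsilon^2)\kappa_jq_j$ and $q_j\approx\kappa_jp_j$. Thus
$$p_j\approx\varepsilon d_jz(l),\qquad q_j\approx\varepsilon\kappa_jd_jz(l)\qquad(j\ne i).\tag{12}$$
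Pairing the first line of (10) with $b_Q$ now gives
$$\Big(1-\sum_{j\ne i}x_j\Big)z(l)\approx-\varepsilon h_i\langle\gamma_i,c_P\rangle-\sqrt\tau\,y.\tag{13}$$

*Step 2: the candidates near the $\mathcal U_j$.* Consider one of the last $J$ slots and an available term $\mathcal U_j$. Assume for the moment that:

- (11) holds for this $j$ and every register;
- every $\mathcal U_{j'}$ held in another slot has $\alpha_{j'}\approx0$ and $\gamma_{j'}$ within $O(\eta^2)$ of $\operatorname{span}\{c_{P_k}\}$.

By (8), only the $\mathcal P_k$ then contribute to $\Pi_{\mathcal U_j}\mathcal D$ at first order, and $H$ annihilates their contribution. The displacement of $\Phi_j$ is therefore
$$\alpha_j\approx0,\qquad\beta_j\approx-\sum_kh_{jk}q_{jk}b_{P_k},\qquad\gamma_j\approx-\sum_kh_{jk}p_{jk}c_{P_k}.\tag{14}$$

We compute $\langle\mathcal U_j,\mathcal D\rangle$ from (1), noting that $\mathcal U_j$ is orthogonal to every other core term. The content of the slot holding $\mathcal P_k$ has inner product $\kappa_{jk}p_{jk}q_{jk}+O(\eta^3)$ with $\mathcal U_j$. For $\mathcal S_k$ the inner product is $O(\eta^3)$, because all three overlaps vanish. For $\mathcal Q_k$ and for held terms $\mathcal U_{j'}$ it is $O(\eta^4)$, by the two assumptions. Hence (4) gives
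$$\|\Phi_j\|^2=1+\sum_k\Big[h_{jk}^2(p_{jk}^2+q_{jk}^2)-2\kappa_{jk}p_{jk}q_{jk}\Big]+O(\eta^3).\tag{15}$$

*Step 3: the recurrence.* Let $l\ge2$. At the last slot of sweep $l-1$, no other $\mathcal U_{j'}$ was held, and $i$ differed from the index selected before it, if any. Step 1 applied to that sweep thus justifies (12) and (14) for $\mathcal U_i$. This uses no formula from an earlier sweep, so the error constants do not accumulate. We obtain
$$\langle\gamma_i,c_P\rangle\approx-\varepsilon h_id_iz(l-1),\qquad\langle\beta_i,b_P\rangle\approx-\varepsilon h_i\kappa_id_iz(l-1).$$
The right side of (13) is therefore $\approx(M^2x_i+\tau)z(l-1)$. By (5), this proves (a) for $l\ge2$.

We also have $\alpha_i\approx0$ and $\langle\gamma_i,c_Q\rangle\approx0$, so (9) shows that (11) holds for $j=i$ as well. Pairing (10) with $b_i-\varepsilon b_Q$ and $c_i$ gives
$$p_i\approx\varepsilon\Big(1+\frac{(1-\varepsilon^2)h_i^2d_i}{\mu_i}\Big)z(l),\qquad q_i\approx\frac{\varepsilon\kappa_ih_i^2d_i}{\mu_i}\,z(l).\tag{16}$$

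For every $l\ge1$, the assumptions of Step 2 now hold at all of the last $J$ slots, by induction along the slots using (14). As $\varepsilon\to0$, the coefficients of $z(l)$ in (12) are asymptotic to $\varepsilon$ and $\varepsilon\kappa_j$. Those in (16) are asymptotic to $\varepsilon^{-1}$ and $\varepsilon^{-1}\kappa_i$. Substitute them in (15), and use $\kappa_j=h_j/M\to0$ and $\mu_j\sim\varepsilon^2h_j^2$. This proves (b).

*Step 4: the first sweep.* When $\mathcal Q$ is extracted, neither $\mathcal P$ nor $\mathcal S$ is held. Put $r=M\sqrt\tau/N$ and $s=3\varepsilon^5/N^2$. Equations (3) and (8) give $y\approx r\langle\beta_Q,b_P\rangle$ and
$$\beta_Q\approx Ns\delta\,b_S+r^2\langle\beta_Q,b_P\rangle b_P+s^2\langle\beta_Q,b_S\rangle b_S.$$
Since $r,s$ are small, the corresponding exact linear equation has a unique solution $\delta v$, with $v\ne0$. If $\langle v,b_P\rangle$ were zero, $v$ would be a nonzero multiple of $b_S$, contradicting $\langle b_S,b_P\rangle=\varepsilon^5$. Hence (13) gives $z(1)\approx\chi\delta$ with $\chi\ne0$. This completes (a).

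*Step 5: the size of the displacements.* By (3), each new displacement has norm at most $2\|\Pi_{\mathcal A}\mathcal D\|+O(\eta^2)$. All overlaps among the $\mathcal Q_k,\mathcal S_k,\mathcal P_k$ are at most $2\varepsilon^5$. By (2), their mutual contributions are at most $C_0\varepsilon^5\zeta_{l-1}+O(\eta^2)$.

By (8), (12) and (14), the held term $\mathcal U_i$ contributes $O(\eta^2)$ to the updates of $\mathcal Q_k$ and $\mathcal S_k$. It contributes $O(\max_k|z_k(l-1)|+\eta^2)$ to those of $\mathcal P_k$. The new displacement of $\mathcal U_{j_l}$ satisfies this last bound as well, by (12), (14) and (a). This proves (c). ∎

### C. Undecidability of exact recovery

In (7), the alarm raises the norm of every candidate, because $M_0^2>2$. All other registers lower it. Until the alarm dominates, the candidates lose to $\mathcal G_9$ and compete only for the last slot.

**Theorem V.3.** *For every counter machine in normal form there are an integer $R$, rational three-way tensors $\mathcal T_*,\mathcal T',\mathcal T''$ of a common format, and a rational $\nu\in(0,1)$ with the following properties. For every $n\in\mathbb N$, the tensor*
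$$\mathcal T_n=\mathcal T_*+\nu^n\mathcal T'+\nu^{2n}\mathcal T''$$
*has rank at most $R$. Every run of DCPD on $\mathcal T_n$, with $R$ slots and best rank-1 approximations, satisfies:*

1. *$\|\mathcal E[R,l]\|\ge1$ for all $1\le l\le L(n)$.*
2. *If $L(n)<\infty$, the components converge geometrically to an exact decomposition of $\mathcal T_n$.*
3. *If $L(n)=\infty$, the components are bounded and $\|\mathcal X[R,l+1]-\mathcal X[R,l]\|\ge1$ for all $l\ge1$.*

*Proof.* *Choice of parameters.* Let $\overline\mu$ and $\underline\mu$ be the largest and smallest of the $\mu_{jk}$. Both are of order $\varepsilon^4$. Fix $\varepsilon$ so small that
$$C_0\varepsilon^5\le\overline\mu/3,\qquad\overline\mu^2\le\underline\mu/2,\qquad\overline\mu^3\le\varepsilon^8.\tag{17}$$
We also require all $\omega_{jk}$ and $(\Lambda_k/\Lambda)^{11}$ to be within $0.01$ of $1$, and all overlaps between distinct core terms to be at most $1/(24(J+3K))$.

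Put $\nu=\Lambda_1^{-2}$ and $t=t_0\nu^n$, where the rational $t_0>0$ will be chosen last, independently of $n$. Let $e_k(l)$ encode the configuration after $l-1$ transitions. For $l\le L(n)+1$, define the ideal register values
$$\hat z_k(l)=t\,\varepsilon^{4(l-1)}\Lambda_k^{e_k(l)/2}\,|1-2/M_k^2|^{-1/2}.$$
By (5), executing transition $j$ multiplies $\hat z_k$ by exactly $\mu_{jk}$. Hence
$$c\,t\nu^n\underline\mu^l\le\hat z_k(l)\le C\,t\overline\mu^l,\tag{18}$$
with positive constants independent of $n$, $l$ and $t_0$.

Take $\delta_1=t\nu^n\rho_1$ and $\delta_k=t\rho_k$ for $k\ne1$. The rationals $\rho_k$ can be fixed, independently of $n$ and $t_0$, so that $\chi_k\delta_k/\hat z_k(1)$ is within $0.01$ of $1$. Then $\mathcal T_n=\mathcal T(\delta)$ has the required form and rank.

*The simulation.* We prove two statements by induction on $l$, for a large constant $C_1$ and then a sufficiently small $t_0$.

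- For $l\le L(n)+1$, every ratio $z_k(l)/\hat z_k(l)$ is within $0.02$ of $1$.
- For $l\le L(n)$, sweep $l$ is regular, $j_l$ is the $l$th transition of the machine, and $\zeta_l\le C_1t\overline\mu^l$.

Assume both statements before sweep $l$. Proposition V.2 applies with $\eta\le C_1t\overline\mu^{l-2}$. By part (a), (17) and (18), sweep $l$ adds to each ratio an error
$$O\big(\eta^2/\hat z_k(l)\big)=O(C_1^2t_02^{-l}).$$
For small $t_0$ these errors sum to less than $0.01$, which proves the first statement.

By (17), $\eta^3=O(C_1^3t_0)\,t^2\varepsilon^{8l-4}$. For small $t_0$, equation (7) therefore becomes
$$1-\|\Phi_j\|^2=t^2\varepsilon^{8l-4}\pi_jF_j,\qquad\Big|F_j-\sum_{k\ne0}W_{jk}+W_{j0}\Big|\le\frac18,\tag{19}$$
where $W_{jk}$ is within a factor $1.1$ of $\Lambda_k^{e}$, with $e=e_k(l)+u_{jk}\le11$. In particular, $\Lambda^e/2\le W_{jk}\le2\Lambda^e$ if $e\ge0$, and $0<W_{jk}\le2/\Lambda\le1/8$ if $e<0$.

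Suppose that $l\le L(n)$. Lemma III.1 gives
$$\tfrac14\Lambda^{g_j}\le F_j\le3K\Lambda^{g_j}<\tfrac14\Lambda^{g_j+1}.$$
All candidates thus have norm below $1$. By Lemma IV.1, the copies of $\mathcal G_9$ take or keep their $J-1$ slots.

At the last slot, the legal transition $j^*$ has the strictly smallest $F_j$. It differs from the preceding transition, because no transition goes from a state to itself. Hence $\pi_{j^*}=1\le\pi_j$ for every $j$, and $\Phi_{j^*}$ is the unique best approximation. Sweep $l$ is therefore regular, with $j_l=j^*$.

We have $\zeta_1=O(t)$, so the displacement bound holds at $l=1$ when $C_1$ is large. For $l\ge2$, Proposition V.2(c), (17) and (18) give
$$\zeta_l\le\big(C_1/3+O(1)+O(C_1^2t_0)\big)\,t\overline\mu^l,$$
with $O$-constants independent of $C_1,t_0,n,l$. Choosing $C_1$ large and then $t_0$ small closes the induction.

After a regular sweep, the residual is $\sum_{j\ne j_l}\mathcal U_j+O(\zeta_l)$. The $\mathcal U_j$ are orthonormal and $J\ge3$, so its norm is at least $\sqrt2-O(\zeta_l)\ge1$. Consecutive regular sweeps leave different $\mathcal U_j$ in the last slot, and these are at distance $\sqrt2$. This proves 1 and 3.

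*After halting.* Let $l=L(n)+1<\infty$. Lemma III.1 and (19) give
$$F_j\le2K\Lambda^4-\Lambda^5/2+1/8<0$$
for every $j$. All candidates now have norm above $1$. The last $J$ slots therefore receive displacements of the $J$ terms $\mathcal U_j$, and all copies of $\mathcal G_9$ pass into the residual.

In the next sweep, the first slot belonging to each copy of $\mathcal G$ sees $\mathcal G_1+\mathcal G_9$ in its own block. All other blocks have spectral norm at most $1$. Since $\mathcal G_1+\mathcal G_9$ has rank 1, the slot takes all of it. The residual in that block becomes zero, and its eight slots never change again.

From then on every core term is held. If $\zeta$ bounds the current displacements, then (2), (3) and our bound on the overlaps show that an updated displacement has norm at most $\zeta/4+O(\zeta^2)\le\zeta/2$. Each further sweep thus halves the largest displacement. This proves 2. ∎

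**Corollary V.4.** *There are a three-way format and an integer $R$ such that the following hold for DCPD with $R$ slots and best rank-1 approximations, on rational tensors of that format and of rank at most $R$, under any tie-breaking rule.*

1. *No algorithm decides whether the residual tends to zero, and none decides whether the components converge.*
2. *No computable function $f$, defined on all these inputs, satisfies $\|\mathcal E[R,f(\mathcal T)]\|<1$ whenever the residual tends to zero.*
3. *No computable function assigns to every input a rational $c(\mathcal T)\in(0,1)$ such that, whenever the residual tends to zero,*
$$\|\mathcal E[R,l]\|\le c(\mathcal T)^{l-1}\|\mathcal E[R,1]\|\quad\text{for all }l.$$

*Proof.* Apply Theorem V.3 to a machine with an undecidable halting set. The map $n\mapsto\mathcal T_n$ is computable, which gives 1. A function as in 2 would satisfy $L(n)<f(\mathcal T_n)$ whenever $L(n)$ is finite, and would decide halting. Since $\|\mathcal E[R,1]\|\le\|\mathcal T\|$, a function as in 3 would yield one as in 2. ∎

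*Remark.* These results extend to every order above three by appending fixed coordinate vectors as factors. Order three is minimal, since the first sweep decomposes any matrix of rank at most $R$.

The results also hold when complex approximants are allowed. Lemmas IV.1, IV.2 and IV.3(a) have the same proofs. For a real input, each candidate is fixed by conjugation because it is locally unique. The runs on $\mathcal T_n$ are therefore unchanged.

## VI. Conclusion

For DCPD with best rank-1 approximations, the cone criterion of [1] cannot be replaced by a decidable characterization of exact recovery. The factor $\sin\beta$ cannot be replaced by a computable rate valid for all recovered tensors. Both obstructions occur in one fixed three-way format.

The construction uses exact arithmetic and exact equalities between norms, so its inputs are nongeneric. It neither proves nor refutes the probabilistic conjecture of [1]. It does not cover the versions of DCPD that use SeROAP or truncated HOSVD, and we have not tried to minimize the format.

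## Appendix: Proof of Lemma V.1

Fix a register and drop its index. Put $(\sigma,M^\circ)=(6,2)$ for the alarm and $(\sigma,M^\circ)=(2,5/4)$ otherwise. Then $u_j=s\sigma$ with $s\in\{-1,0,1\}$. We let $\kappa_j=\kappa^{(s)}$ depend only on $s$, and define $x^{(s)}$ accordingly, even if some value of $s$ does not occur. Put
$$X=\sum_jx_j,\qquad w_s=1-X+x^{(s)},\qquad\mu^{(s)}=\frac{\tau+M^2x^{(s)}}{w_s}.$$

We first find real parameters. Take $M=M^\circ$ and $\tau=\varepsilon^{10}$, and require $\mu^{(s)}=\varepsilon^4\Lambda^{s\sigma}$. After clearing denominators, this is a linear system in the three unknowns $x^{(s)}$, with matrix $M^2I+O(\varepsilon^4)$. Its solution satisfies $x^{(s)}\sim\varepsilon^4\Lambda^{s\sigma}/M^2$, so the three values are positive and distinct. They correspond to
$$(\kappa^{(s)})^2=\frac{x^{(s)}}{\varepsilon^2+(1-\varepsilon^2)x^{(s)}}.$$
This gives (5) and all the asymptotic claims.

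To obtain rational parameters, put $Z=M^2(1-X)-\tau$ and $y_\pm=1/w_0-1/w_{\pm1}$. These three numbers are nonzero, and
$$\mu^{(0)}=M^2-Z/w_0,\qquad\mu^{(\pm1)}=\mu^{(0)}+Zy_\pm.$$
Near the real solution, the conditions $\mu^{(0)}=\varepsilon^4$ and $\mu^{(1)}\mu^{(-1)}=\varepsilon^8$ are therefore equivalent to
$$Z=-\varepsilon^4\Big(\frac1{y_+}+\frac1{y_-}\Big),\qquad M^2=\varepsilon^4+\frac Z{w_0},\qquad\tau=M^2(1-X)-Z.$$
These formulas express $M^2$ and $\tau$ as rational functions over $\mathbb Q$ of the $\kappa^{(s)}$, continuous at the real solution. Replace the $\kappa^{(s)}$ by rationals so close that $M^2$, $\tau$, the $\kappa^{(s)}$ and the $\mu^{(s)}$ change by a relative amount at most $\varepsilon$. Set $\Lambda_k=(\mu^{(1)}/\varepsilon^4)^{1/\sigma}$. Then (5) holds exactly, $\Lambda_k^\sigma$ is rational, and the asymptotic claims are preserved. ∎
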